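\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{When does a shrinkage posterior inherit the consistency of least squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian linear model, least squares is consistent exactly when the trace of its covariance matrix tends to zero. We determine when this also suffices for the posterior under independent symmetric unimodal priors. The answer is a growth condition on a Muckenhoupt constant of $f^q$, where $f$ is the prior density and $q$ is the number of nonzero coefficients. The condition is necessary and sufficient, and it involves neither the number of predictors nor the condition number of the design. We evaluate it for the common shrinkage priors. The horseshoe is a boundary case: under any stronger pole in its family, a bounded number of nonzero coefficients can make the posterior inconsistent.
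\end{abstract}

\section{Introduction}

Let $y_n=X_n\beta_n^0+\varepsilon_n$, where the $n\times p_n$ matrix $X_n$ has rank $p_n$, $\varepsilon_n\sim N(0,\sigma^2I_n)$ and $\sigma^2$ is known. Write $\mathcal A_n$ for the support of $\beta_n^0$. The least squares estimator $\hat\beta_n$ has distribution $N(\beta_n^0,\Sigma_n)$ with $\Sigma_n=\sigma^2(X_n^\T X_n)^{-1}$, so $\|\hat\beta_n-\beta_n^0\|\to0$ in probability if and only if $\tr\Sigma_n\to0$.

This condition allows some directions in the parameter space to be measured far more accurately than others, as happens with nearly collinear predictors, with polynomial bases, or when experiments of unequal precision are pooled. It is also preserved when observations are added. A practitioner who replaces least squares by a shrinkage posterior might expect to keep this guarantee. We ask for which priors that expectation is correct.

Our starting point is \citet{armagan2013}, who prove consistency for Laplace, Student's $t$, generalized double Pareto and horseshoe-like priors when $p_n=o(n)$ and all singular values of $X_n$ are of order $\surd n$. They also call for theory that can rule priors out. Their test is built from $\hat\beta_n$ and needs only the lower bound on the singular values. The upper bound enters through the prior mass of a Kullback--Leibler neighbourhood, as in \citet{schwartz1965}, and without it that mass can be arbitrarily small. Two-sided bounds are retained in the results for $p_n=o(n)$ of \citet{bai2018}, \citet{zhang2022} and \citet{deiorio2025}, and in the necessary and sufficient conditions of \citet{sparks2015} for $g$-priors. \citet{song2023} obtain nearly optimal rates for $p_n\ge n$, assuming bounded covariates, sparse eigenvalues at least of order $n$ and a very concentrated prior. \citet{bontemps2011} needs no eigenvalue bounds but, like \citet{ghosal1999}, requires a prior that is nearly flat around the truth. The negative results of \citet{castillo2015} and \citet{bhattacharya2016} concern suboptimal rates in the normal means model. We know of no result that covers shrinkage priors on all designs for which least squares is consistent.

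We give a necessary and sufficient condition for consistency on all such designs, for every independent symmetric unimodal prior with a positive density. It follows from finite-sample upper and lower bounds that agree up to absolute constants. The proofs use neither tests nor Kullback--Leibler neighbourhoods. As a consequence, the upper bound on the singular values can be deleted from the theorems of \citet{armagan2013} for the first three priors. For horseshoe-like priors it can be deleted if and only if the shape parameter satisfies $a_0\ge1/2$. The horseshoe itself has $a_0=1/2$.

\section{Necessary and Sufficient Conditions for Posterior Consistency}

Fix sequences $1\le q_n\le p_n\le n$ and $\lambda_n\to\infty$. We work under the following assumptions:
\begin{enumerate}
\item[](B1) $\tr\Sigma_n\to0$;
\item[](B2) the largest eigenvalue of $\Sigma_n$ satisfies $\|\Sigma_n\|\le1/\lambda_n$;
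\item[](B3) $|\mathcal A_n|\le q_n$;
\item[](B4) under the prior $\Pi_n$ the coefficients are independent with a common density $f_n$ that is even, and is positive and nonincreasing on $(0,\infty)$. We allow $f_n(0)=f_n(0+)=\infty$.
\end{enumerate}
Assumption (B2) only names a rate, since (B1) implies it with $\lambda_n=1/\|\Sigma_n\|$. The nonzero coefficients may have any size. The design assumptions of \citet{armagan2013} imply (B1) and (B2) with $\lambda_n$ proportional to $n$, even after the upper bound on the singular values is dropped. The posterior is consistent if $\Pi_n(\|\beta_n-\beta_n^0\|>\epsilon\mid y_n)\to0$ in probability for every $\epsilon>0$, and strongly consistent if this convergence is almost sure.

In finite-sample statements we omit the subscript $n$. Let $Q$ be the joint law of $(y,\beta)$ when $y$ is generated from $\beta^0$ and $\beta$ is then drawn from the posterior, so that $Q(\beta\in B)=E_{\beta^0}\{\Pi(B\mid y)\}$. Call a function on $\mathbb R^p$ \emph{symmetric unimodal} if it is a mixture $\int\pi_\omega\,\nu(d\omega)$ of even log-concave functions; compare \citet{kanter1977}. A product $\prod_jg_j(|h_j|)$ with nonnegative nonincreasing $g_j$ has this form, being a mixture of indicators of symmetric boxes.

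The first step shows that a prior centred at the truth is harmless on every design. Here $\preceq$ is the positive semidefinite order.

\begin{lemma}\label{lem:centre}
Suppose that the prior density of $h=\beta-\beta^0$ is a symmetric unimodal function $\pi$. Then
\begin{enumerate}
\item $Q(\beta-\hat\beta\in K)\ge\pr_{\beta^0}(\hat\beta-\beta^0\in K)$ for every closed convex set $K=-K$;
\item under $Q$, the density of $h$ is $\pi$ times an even log-concave function;
\item $\cov_{\beta^0}\{E(\beta\mid y)\}\preceq E_{\beta^0}\{\cov(\beta\mid y)\}\preceq\Sigma$.
\end{enumerate}
\end{lemma}

Thus, when $\beta^0=0$, any prior in (B4) has expected posterior squared error at most $2\tr\Sigma$, which is the value for the flat prior. To measure the cost of $q$ nonzero coefficients, define for $x>0$
\begin{equation}\label{eq:R}
R_f(q,x)=\log\left[2\sup_{u\ge0,\ 0<a\le x}\ \frac1a\int_u^{u+a}\left\{\frac{f(t)}{f(u+a)}\right\}^q dt\right]\in[\log2,\infty].
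\end{equation}
The supremum is the largest ratio of the mean of $f^q$ to its minimum over subintervals of $[0,\infty)$ of length at most $x$. This is a local version of the $A_1$ constant of \citet{muckenhoupt1972}. With $\inf\emptyset=\infty$, put
\[
\epsilon_*=\inf\{\delta>0:R_f(q,\delta/\surd q)\le\lambda\delta^2\},
\]
and note that $\lambda\epsilon_*^2\ge\log 2$.

\begin{theorem}\label{thm:finite}
Assume (B4), and let $\lambda>0$ and $1\le q\le p\le n$.
\begin{enumerate}
\item If $\|\Sigma\|\le1/\lambda$ and $|\mathcal A|\le q$, then for all $r\ge\max\{16(\tr\Sigma)^{1/2},2^{14}\epsilon_*\}$,
\[
Q(\|\beta-\beta^0\|>r)\le5\exp(-\lambda r^2/1024).
\]
\item Let $\psi$ be a nonzero seminorm, $\mu=E_{\beta^0}\{\psi(\hat\beta-\beta^0)\}$ and $\varsigma=\sup_{\|v\|=1}\psi(\Sigma^{1/2}v)$. If $|\mathcal A|\le q$ and $\max_j|\beta_j^0|\le x$, then for all $r\ge\max\{16\mu,96\varsigma R_f(q,x)^{1/2}\}$,
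\[
Q\{\psi(\beta-\beta^0)>r\}\le5\exp\{-r^2/(1024\varsigma^2)\}.
\]
\item If $q<p$ and $0<r<\epsilon_*/212$, there are a design with $\tr\Sigma\le1/\lambda$ and a vector $\beta^0$ with $|\mathcal A|\le q$ such that
\[
Q(|\beta_1-\beta_1^0|\le r)\le3\exp(-\lambda r^2).
\]
\end{enumerate}
Parts 1 and 2 remain true if $f=s^{-1}g(\cdot/s)$ and the common scale $s$ has any hyperprior on $[s_0,\infty)$, $s_0>0$, with $R_f$ and $\epsilon_*$ evaluated at $s=s_0$.
\end{theorem}

Over designs with $\tr\Sigma\le1/\lambda$, parts 1 and 3 show that the worst-case posterior radius has exact order $\epsilon_*$ once $\lambda\epsilon_*^2$ is large. Part 2 covers prediction error, the supremum norm and single contrasts. For instance, the posterior error in $v^\T\beta$ is at most of order $R_f(q,x)^{1/2}$ times the least squares standard error, however many null predictors are included and however they are correlated. The constants have not been optimized.

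\begin{theorem}\label{thm:iff}
Assume (B4). If
\begin{equation}\label{eq:crit}
R_{f_n}(q_n,q_n^{-1/2})=o(\lambda_n),
\end{equation}
the posterior is consistent for all $X_n$ and $\beta_n^0$ satisfying (B1)--(B3), and it is strongly consistent if also $\lambda_n/\log n\to\infty$. Conversely, if \eqref{eq:crit} fails and $q_n<p_n$, there are $\epsilon>0$ and $X_n$, $\beta_n^0$ satisfying (B1)--(B3) such that $\Pi_n(|\beta_{n1}-\beta_{n1}^0|>\epsilon\mid y_n)\to1$ in probability along a subsequence.
\end{theorem}

We say that the posterior \emph{inherits consistency} when \eqref{eq:crit} holds. For a fixed density $f$ and fixed $q$, the condition is simply $R_f(q,q^{-1/2})<\infty$. In that case the posterior is consistent whenever least squares is, for any sequence $p_n$. We now evaluate \eqref{eq:crit} for particular priors.

\subsection{Laplace Prior}

\begin{theorem}\label{thm:lap}
For $f_n(t)\propto\exp(-|t|/s_n)$, the posterior inherits consistency if and only if $\surd q_n/s_n=o(\lambda_n)$.
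\end{theorem}

\citet{armagan2013} take $s_n=C/(p_n^{1/2}n^{\rho/2}\log n)$ with $\rho\in(0,2)$, and require $q_n=o\{n^{1-\rho/2}/(p_n^{1/2}\log n)\}$. For that scale and $\lambda_n\asymp n$, the exact condition is $q_n=o[n^{2-\rho}/\{p_n(\log n)^2\}]$, so their bound can be squared.

\subsection{Student's $t$ and Generalized Double Pareto Priors}

These priors have densities proportional to $\{1+t^2/(d_0s_n^2)\}^{-(d_0+1)/2}$ and $(1+|t|/s_n)^{-(\alpha+1)}$, respectively; for the second see \citet{adl2013}.

\begin{theorem}\label{thm:t}
For either prior, with fixed $d_0>0$ or $\alpha>0$, the posterior inherits consistency if and only if $q_n\log\{1+1/(s_n\surd q_n)\}=o(\lambda_n)$.
\end{theorem}

For the scale above, with any $\rho>0$, the condition is $q_n\log n=o(\lambda_n)$. For a fixed scale it is $\surd q_n=o(\lambda_n)$. The prior need not have any moments.

\subsection{Horseshoe-like Priors}

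Following \citet{adc2011}, let $\beta_j\mid\tau_j\sim N(0,\xi_n\tau_j)$, where the $\tau_j$ are independent with density proportional to $\tau^{a_0-1}(1+\tau)^{-a_0-b_0}$. The horseshoe of \citet{carvalho2010} has $a_0=b_0=1/2$.

\begin{theorem}\label{thm:hs}
Fix $a_0,b_0>0$ and let $0<\xi_n\le1$. The posterior inherits consistency if and only if
\begin{enumerate}
\item for $a_0>1/2$: $q_n\log\{1+(q_n\xi_n)^{-\gamma/2}\}=o(\lambda_n)$, where $\gamma=\min(2a_0-1,1)$;
\item for $a_0=1/2$: $q_n\log(2q_n/\xi_n)=o(\lambda_n)$;
\item for $a_0<1/2$: $q_n<1/(1-2a_0)$ for all large $n$, and $\log(2/\xi_n)=o(\lambda_n)$.
\end{enumerate}
\end{theorem}

Take $\lambda_n\asymp n$ and $\xi_n=C/(p_nn^\rho\log n)$, as in Theorem 5 of \citet{armagan2013}. For $a_0\ge1/2$, their sparsity assumption $q_n=o(n/\log n)$ is exactly the condition above. For $a_0=1/2$ it is the exact condition even when $\xi_n=1$. For $a_0<1/2$, their conclusion fails without an upper bound on the singular values, already for a fixed number of bounded nonzero coefficients.

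Under a strong pole, adding correctly specified observations can destroy consistency, even with a fixed prior and a design whose entries are $0$ and $\pm1$.

\begin{example}\label{ex}
Let $p=2$, $\sigma=1$, $\beta^0=(1,1)^\T$, $\xi_n=1$ and $a_0<1/4$. Let $X_n$ have $m_n$ rows $(1,0)$, $m_n$ rows $(0,1)$ and $n-2m_n$ rows $(1,-1)$, where $m_n\to\infty$ and $m_n=o(\log n)$. Least squares is consistent, and so is the posterior based on the first $2m_n$ observations. Given all $n$ observations, $\Pi(\|\beta-\beta^0\|\le1/2\mid y_n)\to0$ in probability.
\end{example}

The additional data confine the posterior to a thin strip around the line $\beta_1=\beta_2$, along which the prior density $f^2$ is not integrable. The mechanism resembles the paradox of \citet{lindley1957}. A line along which $q$ coefficients vanish together produces the power $f^q$ in \eqref{eq:R}, and Theorem \ref{thm:finite} says that no design is essentially worse than this.

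\section{Final Remarks}

Our results concern what can be lost relative to least squares. They do not measure what shrinkage gains on favourable designs, where the term $\tr\Sigma$ in Theorem \ref{thm:finite} can be much too large; see \citet{song2023}. The proof of Lemma \ref{lem:centre} uses Gaussian errors with known variance, and we have not treated an unknown variance.

Condition \eqref{eq:crit} describes the worst case, and a prior that violates it may behave well on a particular design. The designs in our lower bound have columns of very large norm. The sufficiency statements apply unchanged to standardized predictors, and Example \ref{ex} shows that bounded entries do not prevent failure. The exact condition under a prescribed bound on the column norms remains open.

\section{Technical Details}

We use three published results. Let $\varphi$ be the standard normal density on $\mathbb R^p$ and let $Z$ have density $\varphi$.

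The first is the Pr\'ekopa--Leindler inequality \citep{prekopa1973}. If $0<\vartheta<1$ and nonnegative measurable functions satisfy $F\{\vartheta v+(1-\vartheta)v'\}\ge F_1(v)^\vartheta F_2(v')^{1-\vartheta}$ for all $v,v'$, then $\int F\ge(\int F_1)^\vartheta(\int F_2)^{1-\vartheta}$. In particular, marginals of log-concave functions are log-concave.

The second is the Gaussian correlation inequality \citep{royen2014,latala2017}: $\pr(Z\in K\cap K')\ge\pr(Z\in K)\pr(Z\in K')$ for convex sets $K,K'$ symmetric about the origin. Integrating over the level sets of a symmetric unimodal function's log-concave components gives, for every such function $H$,
\begin{equation}\label{eq:gci}
\int_KH\varphi\ge\pr(Z\in K)\int H\varphi .
\end{equation}

The third is Gaussian concentration \citep[Theorem 5.6]{blm2013}: if $F$ is $\varsigma$-Lipschitz, then $\pr[F(Z)>E\{F(Z)\}+t]\le\exp\{-t^2/(2\varsigma^2)\}$ for $t>0$.

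\begin{proof}[Proof of Lemma \ref{lem:centre}]
All three assertions are invariant under invertible linear changes of parameter, so assume $\Sigma=I$. Let $z=\hat\beta-\beta^0\sim N(0,I)$ and
\[
L(z)=\int\exp(h^\T z-\|h\|^2/2)\,\pi(h)\,dh .
\]
This function is finite, positive and even, and it is log-convex by H\"older's inequality. Hence $1/L$ is even and log-concave. The joint density of $(z,h)$ under $Q$ is
\[
\varphi(z)\,\frac{\exp(h^\T z-\|h\|^2/2)\,\pi(h)}{L(z)}=\frac{\varphi(z-h)\,\pi(h)}{L(z)} .
\]
Integrating out $z$ gives $\pi(h)G(h)$, where $G=\varphi*(1/L)$ is even and log-concave. This is part 2.

The density of $e=z-h=\hat\beta-\beta$ is $\varphi(e)H(e)$, where
\[
H(e)=\int\left\{\int\frac{\pi_\omega(h)}{L(h+e)}\,dh\right\}\nu(d\omega).
\]
The inner integrand is even and log-concave as a function of $(h,e)$, so the inner integral is even and log-concave in $e$. Thus $H$ is symmetric unimodal. Since $\int H\varphi=1$, part 1 follows from \eqref{eq:gci}.

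Applying part 1 to the slabs $\{e:|v^\T e|\le t\}$ gives $E(ee^\T)\preceq I$, and hence $E\|h\|^2<\infty$. Let $m(z)=E(h\mid z)=\nabla\log L(z)$. This function is odd and its Jacobian is $\cov(h\mid z)$. Put $V=E\{\cov(h\mid z)\}$ and $W=E(mm^\T)=\cov(m)$. Gaussian integration by parts gives $E(hz^\T)=E(mz^\T)=V$. Therefore $E(ee^\T)=I-2V+(V+W)$, and so $W\preceq V$. Also $0\preceq E\{(m-Vz)(m-Vz)^\T\}=W-V^2$. It follows that $V^2\preceq V$, that is, $V\preceq I$.
\end{proof}

Theorem \ref{thm:finite} requires two further lemmas. The first bounds the density of one coordinate on a tail event, with no factor depending on the dimension. It allows us to use the exact power $q$ in \eqref{eq:R}, where H\"older's inequality would require a larger one.

\begin{lemma}\label{lem:shell}
Let $\pi$ be integrable and symmetric unimodal, let $\psi$ be a seminorm, and for $r>0$ put $S=\{h:r<\psi(h)\le2r\}$ and $B=\{h:\psi(h)>r/4\}$. Fix $j$, and let $F_S(t)$ be the integral of $\pi1_S$ over the hyperplane $h_j=t$. Then $F_S(t)\le|t|^{-1}\int_B\pi$ for all $t\ne0$.
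\end{lemma}

\begin{proof}
Both sides are linear in $\pi$, so we may assume that $\pi$ is even and log-concave. Define $F_B$ in the same way as $F_S$; both functions are even. If $h,h'\in S$ and $3/4\le\vartheta<1$, then
\[
\psi\{\vartheta h+(1-\vartheta)h'\}>\vartheta r-2(1-\vartheta)r\ge r/4 .
\]
The Pr\'ekopa--Leindler inequality, applied to the hyperplanes at heights $t$, $-t$ and $(2\vartheta-1)t$, now gives
\[
F_B\{(2\vartheta-1)t\}\ge F_S(t)^\vartheta F_S(-t)^{1-\vartheta}=F_S(t).
\]
When $p=1$ this is just log-concavity. Thus $F_B(t')\ge F_S(t)$ whenever $|t|/2\le|t'|<|t|$. These $t'$ form a set of length $|t|$, and integrating over it proves the lemma.
\end{proof}

\begin{lemma}\label{lem:R}
Let $f$ satisfy (B4) and suppose that $R=R_f(q,x)<\infty$.
\begin{enumerate}
\item For every integer $k\ge1$, $R_f(q,kx)\le2kR$.
\item For $b\ne0$, let $a=\min(|b|,x)/2$ and $M(t)=\max\{1,f(b+t)/f(a)\}$. Then for all $t$,
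\[
\frac{f(b+t)}{f(|b|+|t|)}\le M(t)\exp\left[\frac{4R}{q}\left\{1+\frac{\min(|b|,|t|)}{x}\right\}\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:R} to the interval $[v-d,v+d]$, on the first half of which $f\ge f(v)$. This gives
\begin{equation}\label{eq:step}
f(v)^q\le e^Rf(v+d)^q,\qquad0<d\le\min(v,x/2).
\end{equation}
For part 1, let $u\ge0$ and $0<a\le x$. The mean of $f^q$ on $[u,u+ka]$ is at most its mean on $[u,u+a]$, which is at most $e^Rf(u+a)^q/2$. Using \eqref{eq:step} $2(k-1)$ times with $d=a/2$ bounds this by $e^{(2k-1)R}f(u+ka)^q/2$.

For part 2, let $v=\max(|b+t|,a)$, so that $f(b+t)=M(t)f(v)$. With $k=\lceil2\min(|b|,|t|)/a\rceil$ we have
\[
|b|+|t|\le|b+t|+2\min(|b|,|t|)\le v+ka .
\]
Using \eqref{eq:step} $k$ times with $d=a$ gives $f(v)\le e^{kR/q}f(|b|+|t|)$. If $|b|\le x$, then $k\le4$. Otherwise $a=x/2$ and $k\le1+4\min(|b|,|t|)/x$.
\end{proof}

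\begin{proof}[Proof of Theorem \ref{thm:finite}, parts 1 and 2]
We compare the prior with one centred at the truth. A recentring of this kind is used for Laplace densities by \citet{castillo2015}. Let $h=\beta-\beta^0$ and
\[
\tilde\pi(h)=\prod_{j=1}^pf(|\beta_j^0|+|h_j|),\qquad w(h)=\prod_{j\in\mathcal A}\frac{f(\beta_j^0+h_j)}{f(|\beta_j^0|+|h_j|)} .
\]
The prior density of $h$ is $w\tilde\pi$, where $w\ge1$ and $\tilde\pi$ is integrable and symmetric unimodal. Let $\tilde Q$, with expectation $\tilde E$, be the analogue of $Q$ for the prior proportional to $\tilde\pi$. Replacing $w\tilde\pi$ by $\tilde\pi$ decreases the denominator in Bayes' formula. Hence, for $S$ and $B$ as in Lemma \ref{lem:shell},
\begin{equation}\label{eq:change}
Q(h\in S)\le\tilde E\{w(h)1_S(h)\}.
\end{equation}
For $r\ge16\mu$, the triangle inequality, part 1 of Lemma \ref{lem:centre} and Gaussian concentration give
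\begin{equation}\label{eq:tail}
\tilde Q(h\in B)\le2\pr_{\beta^0}\{\psi(\hat\beta-\beta^0)>r/8\}\le2\exp\{-r^2/(512\varsigma^2)\}.
\end{equation}

Fix $x$ with $R=R_f(q,x)<\infty$. For $j\in\mathcal A$, let $a_j$ and $M_j$ be as in Lemma \ref{lem:R} with $b=\beta_j^0$. We have $M_j(t)=1$ unless $|\beta_j^0+t|<a_j$, and in that case $|t|>a_j$. By part 2 of Lemma \ref{lem:centre}, the density of $h$ under $\tilde Q$ is symmetric unimodal. Lemma \ref{lem:shell} and \eqref{eq:R} therefore give
\begin{equation}\label{eq:pole}
\tilde E\{M_j(h_j)^q1_S(h)\}\le\tilde Q(h\in S)+\frac{\tilde Q(h\in B)}{a_j}\int_{-a_j}^{a_j}\left\{\frac{f(t)}{f(a_j)}\right\}^qdt\le2e^R\,\tilde Q(h\in B).
\end{equation}
Since $M_j\ge1$ and $|\mathcal A|\le q$, the inequality of arithmetic and geometric means gives $\prod_{j\in\mathcal A}M_j\le|\mathcal A|^{-1}\sum_{j\in\mathcal A}M_j^q$. Combining this with part 2 of Lemma \ref{lem:R} and \eqref{eq:change}--\eqref{eq:pole}, we obtain
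\begin{equation}\label{eq:master}
Q(h\in S)\le4\exp\left\{(5+4U)R-\frac{r^2}{512\varsigma^2}\right\},\qquad U=\sup_{h\in S}\ \frac1{qx}\sum_{j\in\mathcal A}\min(|\beta_j^0|,|h_j|).
\end{equation}
If $\mathcal A$ is empty, \eqref{eq:master} follows directly from \eqref{eq:tail}.

For part 1, take $\psi$ to be the Euclidean norm, so that $\mu\le(\tr\Sigma)^{1/2}$ and $\varsigma^2\le1/\lambda$. We may assume $\epsilon_*<\infty$. Choose $\delta\le16\epsilon_*/13$ with $R_f(q,\delta/\surd q)\le\lambda\delta^2$, and put $x=\delta/\surd q$. Then $r\ge13\times1024\,\delta$, and $U\le2r/\delta$ by the Cauchy--Schwarz inequality. Hence $(5+4U)R\le13\lambda\delta r\le\lambda r^2/1024$. Thus $Q(h\in S)\le4e^{-t}$ with $t=\lambda r^2/1024$, and $t\ge1$ because $\lambda\delta^2\ge\log2$.

For part 2, we have $U\le1$ and $9R\le r^2/(1024\varsigma^2)$. Thus $Q(h\in S)\le4e^{-t}$ with $t=r^2/(1024\varsigma^2)\ge1$. In both cases, apply the bound with $2^kr$ in place of $r$ and use $\sum_{k\ge0}4\exp(-4^kt)\le5e^{-t}$.

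When the scale has a hyperprior $\nu$, define $\tilde\pi_s$ and $w_s$ for each $s$, and define $\tilde Q$ from the joint prior proportional to $\tilde\pi_s(h)\,dh\,\nu(ds)$. Inequality \eqref{eq:change} holds with $w_s(h)$ in place of $w(h)$. The marginal prior of $h$ is symmetric unimodal, so \eqref{eq:tail} holds. By part 2 of Lemma \ref{lem:centre}, the law of $(s,h)$ under $\tilde Q$ is proportional to $\tilde\pi_s(h)G(h)\,dh\,\nu(ds)$ with $G$ even and log-concave. Hence \eqref{eq:pole} holds conditionally on $s$. The relevant value of $R$ is $R_g(q,x/s)\le R_g(q,x/s_0)$, so averaging over $s$ gives \eqref{eq:master} with $R=R_g(q,x/s_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}, part 3]
Since $212r<\epsilon_*$, we have $R_f(q,212r/\surd q)>\lambda(212r)^2$. Part 1 of Lemma \ref{lem:R} then gives $R_f(q,r/\surd q)>106\lambda r^2$. So there are $u\ge0$ and $0<a\le r/\surd q$ with
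\[
\Gamma=\frac1a\int_u^{u+a}\left\{\frac{f(t)}{f(u+a)}\right\}^qdt>\frac12\exp(106\lambda r^2),
\]
where $\Gamma$ may be infinite.

For $0\le\kappa\le q^{-1/2}$ and $\eta>0$, take a design whose last $n-p$ rows are zero and whose first $p$ responses, after rescaling, are
\[
z_1\sim N\{\beta_1,1/(4\lambda)\},\quad z_j\sim N(\beta_j-\kappa\beta_1,\eta^2)\ \ (2\le j\le q+1),\quad z_j\sim N(\beta_j,\eta^2)\ \ (j>q+1).
\]
Then $\tr\Sigma=(1+q\kappa^2)/(4\lambda)+(p-1)\eta^2$, which is at most $1/\lambda$ for small $\eta$. The event $\mathcal E=\{|z_1-\beta_1^0|\le r\}$ has probability at least $1-\exp(-2\lambda r^2)$. Put $D=\{rf(3r)\}^{-1}\int_{-r}^rf$.

Suppose first that $D\ge\exp(73\lambda r^2)$. Take $\kappa=0$ and $\beta^0=(4r,0,\ldots,0)^\T$. The posterior density of $\beta_1$ is proportional to $f(t)\exp\{-2\lambda(t-z_1)^2\}$. The integral of this function over $[3r,5r]$ is at most $2rf(3r)$. On $\mathcal E$, its integral over $[-r,r]$ is at least $\exp(-72\lambda r^2)\int_{-r}^rf$. Hence $\Pi(|\beta_1-\beta_1^0|\le r\mid y)\le2\exp(-\lambda r^2)$ on $\mathcal E$, and the claim follows.

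Suppose now that $D<\exp(73\lambda r^2)$. Take $\kappa=a/r$, let $\beta_j^0=b=u+3a$ for $2\le j\le q+1$, and set the other coefficients to zero. Write $z_j=b+\eta\zeta_j$ for these $j$, with $\zeta_j$ standard normal, and let $f_\eta$ be the convolution of $f$ with the $N(0,\eta^2)$ density. The posterior density of $\beta_1$ is proportional to
\[
k_\eta(t)=f(t)\exp\{-2\lambda(t-z_1)^2\}\prod_{j=2}^{q+1}f_\eta(b+\kappa t+\eta\zeta_j).
\]
Fix the $\zeta_j$ and a value of $z_1$ for which $\mathcal E$ occurs, and let $\eta\to0$. For small $\eta$ and all $|t|\le r$, each argument of $f_\eta$ is at least $u+3a/2$. Each factor in the product is then at most $f(u+a)+\eta^{-1}\exp\{-a^2/(8\eta^2)\}$, so
\[
\limsup_{\eta\to0}\int_{-r}^rk_\eta\le f(u+a)^q\int_{-r}^rf .
\]
As $t$ ranges over $(-3r,-2r)$, the point $b+\kappa t$ ranges over $(u,u+a)$. Each factor converges to $f(b+\kappa t)$ when $f$ is continuous at that point, hence for almost all such $t$. Moreover $f(t)\ge f(3r)$ and $|t-z_1|\le4r$. By Fatou's lemma,
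\[
\liminf_{\eta\to0}\int_{-3r}^{-2r}k_\eta\ge rf(3r)\exp(-32\lambda r^2)\,\Gamma f(u+a)^q .
\]
On $\mathcal E$ we therefore have
\[
\limsup_{\eta\to0}\Pi(|\beta_1|\le r\mid y)\le D\exp(32\lambda r^2)/\Gamma\le2\exp(-\lambda r^2).
\]
Posterior probabilities are bounded by one, so $\limsup_{\eta\to0}Q(|\beta_1|\le r)\le2\exp(-\lambda r^2)+\exp(-2\lambda r^2)$. This is strictly less than $3\exp(-\lambda r^2)$, and any sufficiently small $\eta$ gives the required design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Let $\epsilon_{*n}$ be the value of $\epsilon_*$ for $(f_n,q_n,\lambda_n)$. We show that \eqref{eq:crit} is equivalent to $\epsilon_{*n}\to0$. If \eqref{eq:crit} holds and $0<\delta\le1$, then $R_{f_n}(q_n,\delta/\surd q_n)\le R_{f_n}(q_n,q_n^{-1/2})\le\lambda_n\delta^2$ for large $n$, so $\epsilon_{*n}\le\delta$. Conversely, if $\epsilon_{*n}\to0$, choose $\delta_n\to0$ with $R_{f_n}(q_n,\delta_n/\surd q_n)\le\lambda_n\delta_n^2$. Part 1 of Lemma \ref{lem:R} gives
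\[
R_{f_n}(q_n,q_n^{-1/2})\le2\lceil1/\delta_n\rceil\lambda_n\delta_n^2=o(\lambda_n).
\]

Under \eqref{eq:crit} and (B1)--(B3), part 1 of Theorem \ref{thm:finite} applies to any fixed $r=\epsilon$ for large $n$. The expectation of $\Pi_n(\|\beta_n-\beta_n^0\|>\epsilon\mid y_n)$ is then at most $5\exp(-\lambda_n\epsilon^2/1024)$, which tends to zero. If $\lambda_n/\log n\to\infty$, these bounds are summable and the convergence is almost sure.

If \eqref{eq:crit} fails, there is $\epsilon>0$ with $\epsilon_{*n}>212\epsilon$ along a subsequence. On that subsequence apply part 3 of Theorem \ref{thm:finite} with $r=\epsilon$. For the remaining $n$, take $\beta_n^0=0$ and any design with $\tr\Sigma_n\le1/\lambda_n$. These choices satisfy (B1)--(B3).
\end{proof}

In the remaining proofs $f=s^{-1}g(\cdot/s)$ and $T=1/(s\surd q)$, so that $R_f(q,q^{-1/2})=R_g(q,T)$. Write $R_g^\circ=R_g-\log2$; since $\lambda_n\to\infty$, either quantity may be used in \eqref{eq:crit}. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $g$ and may change from line to line.

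\begin{proof}[Proof of Theorem \ref{thm:lap}]
Here $R_g^\circ(q,T)=\log\int_0^1\exp(qTt)\,dt$. This is at most $qT$, and by Jensen's inequality at least $qT/2$. Finally, $qT=\surd q/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
We prove a slightly more general statement. Suppose that $g$ is continuously differentiable on $(0,\infty)$, that $g(v)=O(v^{-1-c})$ as $v\to\infty$, and that for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:score}
0<-g'(v)/g(v)\le Cv^{\gamma-1}/(1+v^\gamma),\qquad v>0.
\end{equation}
If $\gamma<1$, suppose also that $-g'(v)/g(v)\ge cv^{\gamma-1}$ for $v\le1$. We claim that
\begin{equation}\label{eq:poly}
R_g^\circ(q,T)\asymp q\log(1+T^\gamma).
\end{equation}
The upper bound in \eqref{eq:score} is decreasing in $v$. So $\log g$ falls by at most $C\log(1+T^\gamma)$ across any interval of length at most $T$, which gives the upper bound in \eqref{eq:poly}.

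Jensen's inequality gives $R_g^\circ(q,T)\ge qR_g^\circ(1,T)$, so it suffices to prove the lower bound for $q=1$. For $T\le1$, use the interval $[0,T]$ if $\gamma<1$ and $[1,1+T]$ if $\gamma=1$. Across its second half $\log g$ falls by at least $cT^\gamma$, and Jensen's inequality gives $R_g^\circ(1,T)\ge cT^\gamma/2$. For $T\ge1$, the interval $[0,T]$ and the tail assumption alone give
\begin{equation}\label{eq:large}
R_g^\circ(1,T)\ge\log\left\{\frac1{Tg(T)}\int_0^1g\right\}\ge c\log T-C .
\end{equation}
As $R_g^\circ(1,T)$ is nondecreasing in $T$, these two bounds prove \eqref{eq:poly}.

For the two priors in the theorem, $-g'(v)/g(v)$ equals $(d_0+1)v/(d_0+v^2)$ and $(\alpha+1)/(1+v)$. Both satisfy the assumptions with $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hs}]
Here $s=\surd\xi$. Up to a common constant, $g(v)=J_0(v)$ and $-g'(v)=vJ_1(v)$, where
\[
J_k(v)=\int_0^\infty\tau^{a_0-3/2-k}(1+\tau)^{-a_0-b_0}\exp\{-v^2/(2\tau)\}\,d\tau .
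\]
The substitution $\tau=v^2t$ shows that $J_k(v)\asymp v^{-2b_0-1-2k}$ as $v\to\infty$. As $v\to0$, splitting the integral at $v^2$ and $1$ shows that $J_k(v)$ has order $v^{2a_0-1-2k}$, $\log(1/v)$ or $1$, according as $a_0$ is less than, equal to or greater than $k+1/2$.

Let $a_0>1/2$. Then $-g'(v)/g(v)\asymp1/v$ at infinity. Near zero this ratio has order $v^{2a_0-2}$ if $a_0<1$, and is bounded if $a_0\ge1$. So \eqref{eq:poly} holds with $\gamma=\min(2a_0-1,1)$, which proves part 1.

Let $a_0\le1/2$. Then $g(v)\asymp\ell(v)(1+v)^{-2b_0-1}$ on $(0,\infty)$, where $\ell(v)=1+\max\{0,\log(1/v)\}$ if $a_0=1/2$, and $\ell(v)=\max(1,v^{2a_0-1})$ if $a_0<1/2$. In both cases $\ell$ is nonincreasing and $\ell(tv)\le\ell(t)\ell(v)$. For $0<t<1$, $u\ge0$ and $0<a\le T$ we have $u+ta\ge t(u+a)$, and hence $g(u+ta)/g(u+a)\le C\ell(t)(1+T)^{2b_0+1}$. Together with \eqref{eq:large} and Jensen's inequality, this gives
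\begin{equation}\label{eq:two}
cq\log(1+T)-Cq\le R_g(q,T)\le Cq+Cq\log(1+T)+\log\int_0^1\ell(t)^q\,dt .
\end{equation}

For $a_0=1/2$, the last integral equals $\int_0^\infty(1+z)^qe^{-z}dz$, which lies between $q!$ and $e\,q!$. Since $\xi\le1$, we have $T\ge q^{-1/2}$. With $a=q^{-1/2}$ we have $g(ta)/g(a)\ge c\,\ell(t)/(1+\log q)$, so the interval $[0,a]$ gives
\[
R_g(q,T)\ge\log q!-q\log\{C(1+\log q)\}.
\]
Using this for large $q$, and $R_g\ge\log2$ for the remaining $q$, we get $R_g(q,T)\ge cq\log(2q)$. Combining this bound with \eqref{eq:two} yields $R_g(q,T)\asymp q\log\{2q(1+T)\}$. Part 2 follows because $(2q/\xi)^{1/2}\le2q(1+T)\le(2q/\xi)^2$.

For $a_0<1/2$ and $q(1-2a_0)\ge1$, the function $g^q$ is not integrable at zero, so $R_g(q,T)=\infty$. In this case the proof of part 3 of Theorem \ref{thm:finite} applies with $u=0$, and the coefficients it constructs are bounded by $4r$. If instead $q(1-2a_0)<1$, then $q$ takes one of finitely many values and the integral in \eqref{eq:two} is bounded. Thus $R_g(q,T)\asymp1+\log(1+T)\asymp\log(2/\xi)$, which proves part 3.
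\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex}]
Least squares is consistent because $X_n^\T X_n\succeq m_nI$. The first $2m_n$ observations form a sample of size $m_n$ from $N(\beta^0,I_2)$ and the prior is fixed with full support, so their posterior is consistent \citep{schwartz1965}.

With $\eta=(n-2m_n)^{-1/2}$, the full likelihood is proportional to
\[
\exp\{-m_n\|\beta-z\|^2/2-(\beta_1-\beta_2-\eta\zeta)^2/(2\eta^2)\},
\]
where $z\sim N(\beta^0,I_2/m_n)$ and $\zeta\sim N(0,1)$. The prior density is bounded on $\{\|\beta-\beta^0\|\le1/2\}$, so this set contributes at most $C\eta$ to the normalizing integral. On $[-\eta,\eta]^2$ the displayed function is at least $\exp\{-O_p(m_n)\}$, and this square has prior probability at least $c\eta^{4a_0}$. The posterior probability in question is therefore at most $\eta^{1-4a_0}\exp\{O_p(m_n)\}$. This tends to zero in probability, since $a_0<1/4$ and $m_n=o(\log n)$.
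\end{proof}

\end{document}
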